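# Case-Based Learning with a Smooth Convex Similarity Function: Minimax Regret for a Known Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** A case-based decision-maker repeatedly chooses an act from $[0,1]$ and receives random utilities in $[0,1]$. Earlier work shows that she can approximate optimal behavior in the limit, with an accuracy determined by her similarity function. I fix any smooth, convex, nonincreasing similarity function with positive curvature at zero and propose a new rule for adapting the aspiration level. Suppose that mean utility falls short of its maximum by at most $L|a-a^*|^\alpha$. If the rule is tuned to $L$, $\alpha$ and the horizon $T$, her expected regret is $O(T^{(\alpha+1)/(2\alpha+1)})$. No decision procedure achieves a smaller order in the worst case. By varying one parameter, the rule also matches any given procedure, up to a constant factor and for large $T$, on finitely many such classes at once.

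## 1 Introduction

In the case-based decision theory of Gilboa and Schmeidler (1995), an act is judged by how it and similar acts have performed relative to an aspiration level. The decision-maker forms no beliefs and does not experiment deliberately. Gilboa and Schmeidler (1996) prove that a suitable adaptation of the aspiration level nevertheless leads her to maximize expected utility in the limit. They consider finitely many acts, each similar only to itself.

Guerdjikova (2004) takes the acts to be the points of $[0,1]$ and lets similarity decrease with distance. Under concave similarity, only the endpoints are chosen in the long run. Her positive result, Proposition 3, concerns similarity functions that are concave up to distance $1/l$ and vanish beyond it. The decision-maker then learns the best act in the grid $\{0,1/l,\dots,1\}$. Guerdjikova (2008) obtains arbitrarily accurate approximations with a modified aspiration rule and a sufficiently convex similarity function.

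In these results, greater accuracy requires a different perception of similarity. They are also limit results, and so leave open how much utility is lost while learning.

Here I hold the similarity function fixed. It may be any smooth, convex, nonincreasing function with positive curvature at zero, however slowly it decays. Utilities lie in $[0,1]$. For a new adaptation rule, whose main parameter $B$ measures initial optimism, I show the following.

1. If mean utility is continuous, long-run average utility is within any given distance of the maximum over all of $[0,1]$, except on an event whose probability is exponentially small in $B$.
2. If the rule is tuned to the horizon and to a Hölder condition at the optimum, expected regret has the minimax order, with no logarithmic factor. For Lipschitz mean utility the bound is $O(T^{2/3})$.
3. Take finitely many Hölder classes, a long known horizon, and any decision procedure, Bayesian or not. For some $B$, the case-based decision-maker matches the worst-case regret of that procedure on every class, up to a constant factor.

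The benchmarks come from the theory of continuum-armed bandits. For the minimax exponent, see Kleinberg (2004) and Auer, Ortner and Szepesvári (2007). Locatelli and Carpentier (2018) show that it cannot be attained for all Hölder classes at once. Hadiji (2019) determines the optimal trade-off between classes and gives an algorithm that attains it up to a power of a logarithm. Proposition 3 below attains it up to a constant. Tamatsukuri and Takahashi (2019) and Feng, Ma and Zhu (2024) prove regret bounds for satisficing with a given aspiration level. Here the right level has to be found from experience.

## 2 The Model

The framework is that of Guerdjikova (2004). In each period $t=1,2,\dots$, the decision-maker chooses $a_t\in A=[0,1]$. Given the past and $a_t=a$, her utility $u_t$ has a distribution $\Pi_a$ on $[0,1]$, measurable in $a$, with mean $\mu_a$. I call $(\Pi_a)_{a\in A}$ a *problem*. Write
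$$\mu^*=\sup_{a\in A}\mu_a,\qquad Y_t=\frac1t\sum_{\tau=1}^t u_\tau .$$
For a closed interval $I\subset A$, let $|I|$ be its length and let $m_I=\inf_{a\in I}\mu_a$.

Let $s$ be the similarity function and $\bar u_t$ the aspiration level after period $t$. Cumulative utility is
$$U_t(a)=\sum_{\tau=1}^t s(a,a_\tau)(u_\tau-\bar u_t).$$
The first act is arbitrary, and $a_{t+1}$ maximizes $U_t$ on $A$. Ties may be broken in any measurable way that does not anticipate the future.

Let $X_t$ be the highest average utility of a single act tried up to period $t$. The two rules of Gilboa and Schmeidler (1996) start from a given $\bar u_1$ and set, for $t\ge2$,
$$\bar u_t=\beta\bar u_{t-1}+(1-\beta)X_t, \tag{1}$$
or
$$\bar u_t=\begin{cases}\beta\bar u_{t-1}+(1-\beta)X_t,&t\notin N,\\ X_t+h,&t\in N,\end{cases} \tag{2}$$
where $\beta\in(0,1)$, $h>0$ and $N$ is a sparse set of periods.

The cost of learning over $T$ periods is the expected regret
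$$R_T=T\mu^*-\mathbb E\sum_{t=1}^T u_t .$$

## 3 Learning with a Fixed Convex Similarity Function

**Assumption 1.** $s(a,a')=f(|a-a'|)$, where $f:[0,1]\to[0,1]$ is nonincreasing and convex, $f(0)=1$, the derivative $f''$ exists and is Lipschitz, and $f''(0)>0$.

Examples are $e^{-\gamma x}$, $1/(1+\gamma x)$ and $(1-\gamma x)_+^3$ for any $\gamma>0$, as well as $(1-x)^2$. I do not require $f(1)=0$, since adding a constant to $s$ does not affect choices. Throughout, $c$, $C$, $C_0$ and $C_1$ denote positive constants that depend only on $f$. The values of $c$ and $C$ may change from line to line.

Convexity does not by itself make rules (1) and (2) work.

**Proposition 1.** *Let Assumption 1 hold. Fix a problem in which $\mu$ is continuous with a unique maximizer, and a first act $a_1\in(0,1)$ with $\mathbb P\{u_1>\mu^*\}>0$. Under (1) and (2), $R_T/T$ is bounded away from zero for large $T$, uniformly in $\bar u_1>1$, $\beta$, $h$ and $N$.*

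The reason is the one Guerdjikova (2004) identifies for concave similarity. A lucky act that is never tried again keeps the aspiration level too high.

I therefore base the aspiration level on the utility obtained from all acts together. For $B\ge1$ and $\theta\in(0,\frac12]$, let $\bar u_0=1$ and
$$\bar u_t=\min\left\{\bar u_{t-1},\ \frac Bt+\frac1t\sum_{\tau=1}^t\big[(1-\theta)u_\tau+\theta\bar u_{\tau-1}\big]\right\}. \tag{3}$$
The decision-maker averages her past utilities and past aspirations and adds a fading bonus $B/t$. She lowers her aspiration level whenever it exceeds this figure. The rule uses neither the identity of the chosen acts nor the function $f$. Let $\bar u_\infty=\lim_t\bar u_t$.

**Proposition 2.** *Let Assumption 1 hold and let the aspiration level follow (3). On every path, $\liminf_t Y_t\ge\bar u_\infty$. For every problem, every $\varepsilon>0$ and every closed interval $I\subset A$ with*
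$$|I|\ge C_0\,\frac{\theta^{-1}+\ln B}{B}, \tag{4}$$
*we have*
$$\mathbb P\{\bar u_\infty<m_I-\varepsilon\}\le\exp(-c\,\varepsilon B|I|).$$

If $\mu$ is continuous, $I$ can be chosen with $m_I\ge\mu^*-\varepsilon$. For fixed $\theta$, the probability of a long-run loss above $2\varepsilon$ then decays exponentially in $B$.

The proposition rests on a property of every single path. Before the decision-maker lowers her aspiration level, she has accumulated a disappointment of order at least $B|I|$ within each interval $I$ that satisfies (4). Convex similarity thus spreads her search over all locations and over all scales down to about $(\theta^{-1}+\ln B)/B$. So much disappointment is unlikely on an interval whose acts are on average better than her aspiration level.

Some condition on curvature is needed. Take $f(x)=(1-lx)_+$ with an integer $l$. As long as all past acts lie in $\{0,1/l,\dots,1\}$, the function $U_t$ is affine between grid points and has a maximizer on the grid. A decision-maker who starts at $0$ may therefore stay on the grid forever, whatever her aspiration rule.

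## 4 The Speed of Learning

For $L,\alpha>0$, let $\mathcal M(L,\alpha)$ be the class of problems that have a maximizer $a^*$ with
$$\mu^*-\mu_a\le L|a-a^*|^\alpha\quad\text{for all }a\in A.$$
No other regularity of $\mu$ is required. The next proposition is the main result.

**Proposition 3.** *Let Assumption 1 hold. Let $T\ge3$, and let the aspiration level follow (3) with $1\le B\le T$ and $\theta=1/(1+\ln T)$.*

*(i) For every problem and every closed interval $I\subset A$ with $B|I|\ge3C_0\ln T$,*
$$R_T\le 2T(\mu^*-m_I)+C\left(B+\frac{T}{B|I|}\right).$$

*(ii) For all $L,\alpha>0$ with $LB\ge1$ and $(B^\alpha/L)^{1/(\alpha+1)}\ge3C_0\ln T$,*
$$\sup_{\mathcal M(L,\alpha)}R_T\le C\left(B+T\,L^{\frac1{\alpha+1}}B^{-\frac{\alpha}{\alpha+1}}\right).$$

*(iii) Fix $L$ and $\alpha$. For all sufficiently large $T$, the choice $B=L^{\frac1{2\alpha+1}}T^{\frac{\alpha+1}{2\alpha+1}}$ gives*
$$\sup_{\mathcal M(L,\alpha)}R_T\le C\,L^{\frac1{2\alpha+1}}\,T^{\frac{\alpha+1}{2\alpha+1}}.$$

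Part (ii) applies to many classes with the same $B$. If $B=T^m$ with $m\in[\frac12,1)$, then on every fixed class $\mathcal M(L,\alpha)$ regret is
$$O\big(T^{\max\{m,\;1-m\alpha/(\alpha+1)\}}\big).$$
These are the exponents that Hadiji (2019) shows cannot be improved simultaneously.

Because there is no logarithmic loss, the case-based decision-maker can be compared directly with any competitor. Call any possibly randomized way of choosing $a_t$ from past observations a *procedure*. It may depend on $T$ and on the classes under consideration.

**Proposition 4.** *Let Assumption 1 hold, and fix finitely many classes $\mathcal M_i=\mathcal M(L_i,\alpha_i)$. There are constants $C'$ and $T_0$, depending only on $f$ and these classes, with the following property. For every $T\ge T_0$ and every procedure, with regret $R_T'$, there is a $B\in[1,T]$ such that rule (3) with $\theta=1/(1+\ln T)$ gives*
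$$\sup_{\mathcal M_i}R_T\le C'\sup_{\mathcal M_i}R'_T\quad\text{for all }i.$$
*Moreover, no procedure improves on the order in $T$ in Proposition 3(iii).*

## 5 Conclusion

Under Assumption 1, the similarity function does not limit the accuracy of case-based learning. For a known horizon it affects the worst-case cost of learning only through constants. In this sense, a decision-maker who maximizes cumulative utility and adapts her aspiration level by (3) learns as fast as any Bayesian.

The parameters of (3) are chosen in advance. With fixed parameters and an infinite horizon, Proposition 2 gives near-optimality with high probability, not exact optimality with probability one. Whether an aspiration rule can attain the minimax rate without knowledge of the horizon is not settled here. The usual device of restarting is unavailable, because cases are never removed from memory.

## Appendix

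Let $\lambda=-f'(0)$. Since $f'\le0$ and $f''(0)>0$, we have $\lambda>0$. The function $f$ is $\lambda$-Lipschitz, and $f(x)<1$ for $x>0$.

### Proof of Proposition 1

Step 1 shows that the aspiration level stays above $u_1$. Step 2 shows that this is incompatible with small regret.

**Step 1.** Suppose that $a_1$ has been chosen exactly once up to period $t$ and that $\bar u_t>u_1$. This holds for $t=1$. All terms of $U_t$ except the first are differentiable at $a_1$. Hence the right derivative of $U_t$ at $a_1$ exceeds the left derivative by $2\lambda(\bar u_t-u_1)>0$, and $a_1$ is not a maximizer. It follows that $X_{t+1}\ge u_1$, and either rule gives $\bar u_{t+1}>u_1$. By induction, $\bar u_t>u_1$ for all $t$.

**Step 2.** Suppose that $R_T/T\to0$ along some sequence of horizons and parameters. Let $a^*$ be the maximizer of $\mu$ and let $d_t=t^{-1}\sum_{\tau\le t}|a_\tau-a^*|$. By continuity and uniqueness, $d_T\to0$ in probability. For $T/2\le t\le T$ we have $d_t\le2d_T$. Apply Kolmogorov's inequality to the martingale $\sum_{\tau\le t}(u_\tau-\mu_{a_\tau})$. It shows that the maximum of $d_t+|Y_t-\mu^*|$ over these $t$ tends to zero in probability.

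Fix $\varepsilon>0$ such that $\{u_1\ge\mu^*+\varepsilon\}$ has positive probability. On this event, Step 1 gives, for all $a$,
$$\left|\frac{U_t(a)}{t(\bar u_t-\mu^*)}+s(a,a^*)\right|\le\lambda d_t+\frac{\lambda d_t+|Y_t-\mu^*|}{\varepsilon}.$$
Note that $\min_a s(a,a^*)\le f(\frac12)<1$. If the right-hand side is at most $(1-f(\frac12))/4$, every maximizer of $U_t$ is therefore at distance at least $(1-f(\frac12))/(2\lambda)$ from $a^*$. With probability bounded away from zero, this holds for all $T/2\le t<T$. This contradicts $d_T\to0$ in probability. ∎

### Proof of Proposition 2

I first prove two deterministic lemmas and then apply them to the decision process. For a finite signed measure $\xi$ on $A$, write
$$S\xi(x)=\int s(x,b)\,\xi(db),\qquad \|\xi\|^2=\int S\xi\,d\xi.$$
The norm of $L^2$ is denoted by $\|\cdot\|_2$. Decompose
$$f(|x|)=-\lambda|x|+k(x),\qquad x\in[-1,1].$$
Then $k$ is twice differentiable, and $k''(x)=f''(|x|)$ is Lipschitz.

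The first lemma collects properties of convex kernels. The existence of a probability measure with constant potential is due to Gatheral, Schied and Slynko (2012). The representation by triangular kernels is the classical one behind Pólya's criterion.

**Lemma 1.** *(a) There are a probability measure $\nu$ on $A$ and a constant $\kappa>0$ such that $S\nu$ is constant and $\nu(dx)\ge\kappa\,dx$.*

*(b) On measures with $\xi(A)=0$, $\|\cdot\|$ is a Hilbertian norm, and $|\int\varphi\,d\xi|\le C\|\varphi'\|_2\|\xi\|$ for every Lipschitz function $\varphi$ on $A$.*

**Proof of Lemma 1.** (a) By weak compactness, some probability measure $\nu$ minimizes $\|\nu\|^2$. Let $\gamma$ be the minimum. Shifting mass towards $\delta_x$ shows that $S\nu(x)\ge\gamma$ for all $x$. Since $\int S\nu\,d\nu=\gamma$, equality holds on $\operatorname{supp}\nu$.

If $x=\min\operatorname{supp}\nu$ were positive, then $S\nu(0)<S\nu(x)=\gamma$, which is impossible. Hence $0$, and likewise $1$, belongs to the support. On each gap of the support, $S\nu$ is convex, is at least $\gamma$, and equals $\gamma$ at both ends. Thus $S\nu\equiv\gamma$.

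Differentiating twice in the sense of distributions shows that on $(0,1)$ the measure $\nu$ has the density
$$p(x)=\frac1{2\lambda}\int f''(|x-b|)\,\nu(db).$$
This function is continuous on $A$. It is positive on $\operatorname{supp}\nu$, because $f''\ge0$ and $f''(0)>0$. The support is therefore both open and closed in $A$, so it equals $A$. Take $\kappa=\min p$.

(b) For $x\in[0,1]$,
$$f(x)=f(1)+|f'(1)|(1-x)+\int_0^1(r-x)_+f''(r)\,dr.$$
Let $F(z)=\xi(A\cap(-\infty,z])$, which vanishes outside $[0,1]$. The number $(r-|a-b|)_+$ is the length of the set of $z$ for which both $a$ and $b$ lie in $(z-r,z]$. Hence
$$\iint(r-|a-b|)_+\,\xi(da)\,\xi(db)=\|F-F(\cdot-r)\|_{L^2(\mathbb R)}^2 .$$
On $[0,1]$, $F$ is the telescoping sum of $\lfloor1/r\rfloor+1\le2/r$ translates of $F-F(\cdot-r)$. Therefore
$$\|\xi\|^2\ge\frac14\|F\|_2^2\int_0^1r^2f''(r)\,dr .$$
The integral is positive. The claim follows from $\int\varphi\,d\xi=-\int_0^1\varphi'F\,dx$. ∎

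For $I=[x-r,x+r]\subset A$, let $\varphi_I(b)=(1-|b-x|/r)_+$ be the tent function on $I$.

**Lemma 2.** *Let $\xi_0=0$ and*
$$\xi_j=\xi_{j-1}+w_j(\delta_{b_j}-\eta_j),\qquad j=1,\dots,J,$$
*where $w_j\in[0,1]$, each $\eta_j$ is a probability measure with $\eta_j\ge\theta\nu$, and $b_j$ minimizes $S\xi_{j-1}$ on $A$. Let $W=\sum_jw_j$. Then, for every nondegenerate closed interval $I\subset A$,*
$$\left|\int\varphi_I\,d\xi_J\right|\le C_1\left(\frac1\theta+\ln(2+W)+\ln\frac1{|I|}\right).$$

The proof combines a chord estimate with an energy estimate. Chord estimates for greedy sequences of equally weighted points appear in Denktaş (2026), who treats convex kernels on the circle and smooth perturbations of them, building on work on Kritzinger's greedy sequence. The energy identity is the one used in kernel herding (Chen, Welling and Smola, 2010). Here the weights are unequal and the subtracted measure $\eta_j$ changes from step to step.

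**Proof of Lemma 2.** Write $P_j=S\xi_j=G_j+H_j$, where
$$G_j(x)=-\lambda\int|x-b|\,\xi_j(db),\qquad H_j(x)=\int k(x-b)\,\xi_j(db).$$
Let
$$M=\max_{j\le J}\|\xi_j\|,\qquad K=\max_{j\le J}\max\{\|H_j'\|_\infty,\|H_j''\|_\infty\}.$$
Since $k'$ and $k''$ are Lipschitz, Lemma 1(b) gives $K\le CM$.

We have $G_j=G_{j-1}+w_jg_j$, where
$$g_j(x)=\lambda\int|x-b|\,\eta_j(db)-\lambda|x-b_j| .$$
The first term is convex and $\lambda$-Lipschitz. So $g_j$ is $2\lambda$-Lipschitz, convex and nondecreasing on $[0,b_j]$, and convex and nonincreasing on $[b_j,1]$.

*Step 1: chords.* For $y\le x\le z$ with $y<z$, let
$$\psi[y,x,z]=\psi(x)-\frac{(z-x)\psi(y)+(x-y)\psi(z)}{z-y}$$
be the height of a function $\psi$ above its chord. It is nonpositive if $\psi$ is convex on $[y,z]$, and also if $x$ minimizes $\psi$. Define
$$\Phi(p,q)=p\ln\frac{p+q}p+q\ln\frac{p+q}q,$$
with $\Phi=0$ if $pq=0$. Let $V_j(x)=G_j(x)+Kx^2/2$. I claim that
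$$V_j[y,x,z]\le2\lambda\,\Phi(x-y,z-x). \tag{5}$$

It suffices to consider $y<x<z$. The claim holds for $j=0$. Assume it for $j-1$, and put $b=b_j$. If $b\notin(y,z)$, then $g_j$ is convex on $[y,z]$ and (5) follows.

Let $b\in(y,z)$. The function $V_{j-1}-P_{j-1}$ is convex, and $b$ minimizes $P_{j-1}$. Hence $V_{j-1}[y,b,z]\le0$, and so
$$V_j[y,b,z]\le w_j\,g_j[y,b,z]\le2\lambda\frac{(b-y)(z-b)}{z-y}.$$
Suppose $x\le b$; the other case is symmetric. Since $g_j$ is convex on $[y,b]$, we have $V_j[y,x,b]\le V_{j-1}[y,x,b]$. With $p=x-y$, this gives
$$V_j[y,x,z]=V_j[y,x,b]+\frac{p}{b-y}V_j[y,b,z]\le2\lambda\left(\Phi(p,b-x)+\frac{p(z-b)}{z-y}\right).$$
For $0<q\le z-x$,
$$\frac{\partial\Phi}{\partial q}(p,q)=\ln\frac{p+q}q\ge\frac p{p+q}\ge\frac p{z-y}.$$
Integrating from $b-x$ to $z-x$ completes the proof of (5).

Since $(P_j-V_j)''\ge-2K$, it follows that
$$P_j[y,x,z]\le2\lambda\Phi(x-y,z-x)+K(x-y)(z-x).$$
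Divide by $z-x$ and use $\Phi(p,q)/q\le1+\ln(1/q)$, which holds for $p+q\le1$. For $y\le x<z$ we obtain
$$\frac{P_j(x)-P_j(z)}{z-x}\le\frac{P_j(y)-P_j(z)}{z-y}+2\lambda\left(1+\ln\frac1{z-x}\right)+K(x-y). \tag{6}$$
The mirror image of (6) under $x\mapsto1-x$ holds by the same argument.

*Step 2: endpoints.* I claim that $G_j(0)-G_j(z)\le(2\lambda+K)z$ for all $z\in A$. This holds for $j=0$. Assume it for $j-1$, and put $b=b_j$. If $z\le b$, the claim persists because $g_j(0)\le g_j(z)$. If $z>b$, then
$$G_j(b)-G_j(z)\le P_{j-1}(b)-P_{j-1}(z)+K(z-b)+2\lambda(z-b)\le(2\lambda+K)(z-b).$$
Adding the inequality just proved at the point $b$ gives the claim.

Thus $P_j(0)-P_j(z)\le(2\lambda+2K)z$. Insert this into (6) with $y=0$, and argue in the same way from the endpoint $1$. For all $j$ and $x<z$, this yields
$$\frac{|P_j(x)-P_j(z)|}{z-x}\le C\left(1+M+\ln\frac1{z-x}\right). \tag{7}$$

*Step 3: a bound on $M$.* Assume $M>0$, and let $j$ be the first index with $\|\xi_j\|=M$. Then $w_j>0$. Write $\xi=\xi_{j-1}$, $P=P_{j-1}$ and $Q=P-\min P\ge0$. Since $\|\delta_{b_j}-\eta_j\|^2\le2$,
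$$0<\|\xi_j\|^2-\|\xi\|^2\le-2w_j\int Q\,d\eta_j+2w_j^2 .$$
As $\eta_j(dx)\ge\theta\kappa\,dx$, it follows that
$$\int_0^1Q\,dx\le\frac1{\kappa\theta}. \tag{8}$$

Let $\rho\in(0,\frac14)$, to be fixed below, and let $n=\lceil W^2+1/\rho\rceil$. Until $\rho$ is fixed, the constants $C$ do not depend on it. Divide $A$ into $n$ equal cells, and let $\widehat P$ be the piecewise linear interpolation of $P$ at their endpoints.

Consider a cell $[x,z]\subset[2\rho,1-2\rho]$. By (8), there is a $y\in[x-2\rho,x-\rho]$ with $Q(y)\le1/(\kappa\theta\rho)$. Since $P(y)-P(z)\le Q(y)$ and $z-y\ge\rho$, inequality (6) gives
$$\frac{P(x)-P(z)}{z-x}\le\frac1{\kappa\theta\rho^2}+2\lambda(1+\ln n)+2\rho K .$$
The mirror image of (6), with a point in $[z+\rho,z+2\rho]$, gives the same bound for the opposite sign. This bounds $|\widehat P'|$ on all such cells.

The remaining cells have total length at most $4\rho+2/n\le6\rho$, and on them we use (7). Altogether,
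$$\|\widehat P'\|_2\le C\left(\frac1{\theta\rho^2}+\ln n+\sqrt\rho\,M\right). \tag{9}$$

The total variation of $\xi$ is at most $2W$. Hence $P$ is $2\lambda W$-Lipschitz and $|P-\widehat P|\le2\lambda W/n$. By Lemma 1(b),
$$\|\xi\|^2=\int\widehat P\,d\xi+\int(P-\widehat P)\,d\xi\le C\|\widehat P'\|_2\|\xi\|+4\lambda .$$
Thus $M\le\|\xi\|+\sqrt2\le C(1+\|\widehat P'\|_2)$. Insert (9), and fix $\rho$, depending only on $f$, so small that the coefficient of $M$ on the right is at most $\frac12$. Then
$$M\le C\big(\theta^{-1}+\ln(2+W)\big). \tag{10}$$

*Step 4: tents.* For $I=[x-r,x+r]$, the definition of $G_J$ gives
$$G_J(x-r)-2G_J(x)+G_J(x+r)=-2\lambda r\int\varphi_I\,d\xi_J .$$
We have $G_J=P_J-H_J$ and $|H_J'|\le CM$. By (7), the left-hand side is at most $Cr(1+M+\ln(1/r))$ in absolute value. The lemma follows from (10). ∎

The rest of the proof has three steps. Step 1 puts the decision process into the form of Lemma 2. Step 2 bounds accumulated disappointment from below whenever the aspiration level falls. Step 3 derives the probability estimate.

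**Step 1.** Note that $\bar u_t\in[0,1]$. Define
$$Z_t=B+\sum_{\tau=1}^t\big[(1-\theta)u_\tau+\theta\bar u_{\tau-1}\big]-t\bar u_t,\qquad v_t=t(\bar u_{t-1}-\bar u_t).$$
By (3), $Z_0=B$, $Z_t\ge0$, $v_t\ge0$ and $Z_tv_t=0$. Dividing $Z_t\ge0$ by $t$ and letting $t\to\infty$ gives $\liminf Y_t\ge\bar u_\infty$, the first assertion. Moreover,
$$Z_t=Z_{t-1}+(1-\theta)(u_t-\bar u_{t-1})+v_t,\qquad v_t=\big((1-\theta)(\bar u_{t-1}-u_t)-Z_{t-1}\big)_+. \tag{11}$$

Divide time into spells. Let $t_0=0$. Given $t_{j-1}$, let $b_j=a_{t_{j-1}+1}$, and let $t_j$ be the first $t>t_{j-1}$, if there is one, at which the sum
$$\sum_{\tau=t_{j-1}+1}^t(u_\tau-\bar u_{t_{j-1}})$$
is nonpositive. Denote its value at $t_j$ by $-w_j$. Then $w_j\in[0,1]$.

While this sum is positive, (11) shows that the aspiration level does not change. By induction on $t$, the function $U_t$ is then $U_{t_{j-1}}$ plus a positive multiple of $s(\cdot,b_j)$. The act $b_j$ maximizes the first function (with $U_0=0$) and is the only maximizer of the second. Hence $b_j$ is chosen in all periods $t_{j-1}+1,\dots,t_j$.

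In particular, the aspiration level can fall only at the dates $t_j$, and
$$v_{t_j}=\big((1-\theta)w_j-Z_{t_{j-1}}\big)_+\le(1-\theta)w_j. \tag{12}$$

Let
$$\sigma_j=\sum_{\tau\le t_j}(\bar u_{t_j}-u_\tau)\delta_{a_\tau},\qquad \pi_j=\frac1{t_j}\sum_{\tau\le t_j}\delta_{a_\tau},\qquad D_j=\sigma_j(A).$$
Then $U_{t_j}=-S\sigma_j$ and $\sigma_j=\sigma_{j-1}+w_j\delta_{b_j}-v_{t_j}\pi_j$. The measures $\xi_j=\sigma_j-D_j\nu$ therefore satisfy the recursion of Lemma 2, with
$$\eta_j=\frac{v_{t_j}\pi_j+(w_j-v_{t_j})\nu}{w_j},$$
and with $\eta_j=\nu$ if $w_j=0$. By (12), $\eta_j\ge\theta\nu$. Since $S\nu$ is constant, $b_j$ minimizes $S\xi_{j-1}$.

**Step 2.** Suppose that the aspiration level falls in period $t$. Then $t=t_J$ for some $J$, and $Z_t=0$. Write $D=D_J=\sum_{j\le J}(w_j-v_{t_j})$ and $W=\sum_{j\le J}w_j$. Summing (11) gives
$$D=B+\theta W .$$
Thus $D\ge B$ and $W\le D/\theta$. By Lemmas 1(a) and 2,
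$$\int\varphi_I\,d\sigma_J\ge\frac{\kappa D|I|}2-C_1\left(\frac1\theta+\ln\Big(2+\frac D\theta\Big)+\ln\frac1{|I|}\right).$$

Set $C_0=\max\{1,8C_1/\kappa\}$. The function $(\theta^{-1}+\ln x)/x$ decreases for $x\ge1$, so (4) implies $D|I|\ge C_0(\theta^{-1}+\ln D)$. In particular, $\ln(1/|I|)\le\ln D$. Also, $\ln(2+D/\theta)\le\ln(2D/\theta)\le\theta^{-1}+\ln D$. The subtracted term is therefore at most
$$2C_1(\theta^{-1}+\ln D)\le\kappa D|I|/4.$$
Hence, in every period $t$ in which the aspiration level falls,
$$\sum_{\tau=1}^t\varphi_I(a_\tau)(\bar u_t-u_\tau)\ge\frac{\kappa B|I|}4. \tag{13}$$

**Step 3.** Let
$$\Lambda_t=\sum_{\tau=1}^t\varphi_I(a_\tau)(\mu_{a_\tau}-u_\tau-\varepsilon).$$
Suppose that $\bar u_\infty<m_I-\varepsilon$. Since $\bar u_0=1\ge m_I$, the aspiration level falls below $m_I-\varepsilon$ in some period $t$. By (13), $\Lambda_t\ge\kappa B|I|/4$ in that period.

Write $\varphi=\varphi_I(a_t)\in[0,1]$. Conditionally on the past and on $a_t$, Hoeffding's lemma gives
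$$\mathbb E\,e^{8\varepsilon\varphi(\mu_{a_t}-u_t)}\le e^{8\varepsilon^2\varphi^2}\le e^{8\varepsilon^2\varphi}.$$
So $e^{8\varepsilon\Lambda_t}$ is a nonnegative supermartingale starting at $1$. The maximal inequality yields
$$\mathbb P\{\bar u_\infty<m_I-\varepsilon\}\le\mathbb P\Big\{\sup_t\Lambda_t\ge\frac{\kappa B|I|}4\Big\}\le e^{-2\kappa\varepsilon B|I|}.\qquad∎$$

### Proof of Proposition 3

Step 1 bounds regret in terms of the limit aspiration level. Step 2 applies Proposition 2.

**Step 1.** Let $x_t=\mathbb E\bar u_t-\mu^*$ and $y_t=B+\theta\sum_{\tau=0}^{t-1}x_\tau$. Taking expectations in $Z_t\ge0$ gives
$$t\,x_t+(1-\theta)R_t\le y_t. \tag{14}$$
Since $R_t\ge0$, we have $y_{t+1}=y_t+\theta x_t\le(1+\theta/t)y_t$. As $y_1\le B+1$,
$$y_T\le(B+1)e^{\theta(1+\ln T)}=e(B+1).$$
Now use (14) with $t=T$, together with $\theta\le\frac12$ and $\bar u_T\ge\bar u_\infty$:
$$R_T\le2e(B+1)+2T\,\mathbb E(\mu^*-\bar u_\infty)_+ .$$

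**Step 2.** Since $\theta^{-1}+\ln B\le3\ln T$, the interval in (i) satisfies (4). Integrating the bound of Proposition 2 over $\varepsilon$ gives
$$\mathbb E(\mu^*-\bar u_\infty)_+\le\mu^*-m_I+\frac1{2\kappa B|I|}.$$
This proves (i).

For (ii), choose $I\subset A$ containing $a^*$ with $|I|=(LB)^{-1/(\alpha+1)}\le1$. Then $B|I|=(B^\alpha/L)^{1/(\alpha+1)}\ge3C_0\ln T$, and
$$\mu^*-m_I\le L|I|^\alpha=\frac1{B|I|}=L^{\frac1{\alpha+1}}B^{-\frac\alpha{\alpha+1}}.$$
So (ii) follows from (i).

The value of $B$ in (iii) makes the two terms in (ii) equal. For large $T$ it lies in $[1,T]$ and satisfies the conditions of (ii). ∎

### Proof of Proposition 4

Step 1 is a version of the lower bound of Hadiji (2019), included with its standard proof for completeness. Step 2 compares it with Proposition 3.

**Step 1.** Fix two classes $\mathcal M(L,\alpha)$ and $\mathcal M(L',\alpha')$. I show that there are $c',B_0>0$, depending only on these classes, such that for all $B\ge B_0$, all $T$ and all procedures,
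$$\sup_{\mathcal M(L',\alpha')}R_T'\le B\quad\Longrightarrow\quad\sup_{\mathcal M(L,\alpha)}R'_T\ge c'\,TB^{-\frac\alpha{\alpha+1}}-B. \tag{15}$$

Let $n=\lceil(8LB)^{1/(\alpha+1)}\rceil$ and $\varepsilon=\frac12L(4n)^{-\alpha}$. Then $16B\varepsilon\le n$, and $\varepsilon$ is of exact order $B^{-\alpha/(\alpha+1)}$ as $B\to\infty$. Choose $B_0$ so that $\varepsilon\le\min\{\frac14,L'2^{-\alpha'}\}$ for $B\ge B_0$. Divide $(\frac12,1]$ into equal intervals $I_1,\dots,I_n$.

Consider the following problems with utilities in $\{0,1\}$.

- In problem $0$, the mean is $\frac12$ on $[0,\frac12]$ and $\frac12-\varepsilon$ elsewhere. This problem belongs to $\mathcal M(L',\alpha')$, with $a^*=0$.
- Problem $i\ge1$ differs from problem $0$ only in that the mean on $I_i$ is $\frac12+\varepsilon$. It belongs to $\mathcal M(L,\alpha)$, with $a^*$ the midpoint of $I_i$.

Let $T_i$ be the number of periods up to $T$ in which an act in $I_i$ is chosen. Regret in problem $0$ is $\varepsilon\sum_i\mathbb E_0T_i\le B$. Hence $\mathbb E_0T_i\le B/(n\varepsilon)$ for some $i$. By the chain rule, the relative entropy between the laws of the history in problems $0$ and $i$ is
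$$\mathrm{KL}=\mathbb E_0T_i\cdot2\varepsilon\ln\frac{1+2\varepsilon}{1-2\varepsilon}\le\frac{16B\varepsilon}n\le1 .$$

The Bretagnolle–Huber inequality states that $\mathbb P_0(E)+\mathbb P_i(E^c)\ge\frac12e^{-\mathrm{KL}}$ for every event $E$ (Lattimore and Szepesvári, 2020, Theorem 14.2). Take $E=\{T_i>T/2\}$. The regrets in problems $0$ and $i$ are at least $\frac{\varepsilon T}2\mathbb P_0(E)$ and $\frac{\varepsilon T}2\mathbb P_i(E^c)$, respectively. Their sum is at least $\varepsilon T/(4e)$, which proves (15).

**Step 2.** Let $r_i=\sup_{\mathcal M_i}R'_T\le T$. Apply (15) with both classes equal to $\mathcal M_i$ and with $B=\max\{r_i,B_0\}$. This gives $2B\ge c'TB^{-\alpha_i/(\alpha_i+1)}$. For large $T$, it follows that
$$r_i\ge c''\,T^{\frac{\alpha_i+1}{2\alpha_i+1}}\ge c''\sqrt T,$$
where $c''>0$ depends only on the classes. This proves the last assertion of the proposition.

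Now set $B=\min_ir_i\in[c''\sqrt T,T]$. There is a $T_0$, independent of the procedure, such that for $T\ge T_0$ this $B$ satisfies the conditions of (15) for all pairs of classes and those of Proposition 3(ii) for all classes. By (15),
$$c'\,TB^{-\frac{\alpha_i}{\alpha_i+1}}\le r_i+B\le2r_i\quad\text{for all }i.$$
Since also $B\le r_i$, Proposition 3(ii) gives $\sup_{\mathcal M_i}R_T\le C'r_i$ for all $i$. ∎
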